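# Parabolic Directions of Unbounded Sets and Sharp Conditions for Efficient Points

Claude

*Autonomous unpublished manuscript*

We determine how fast a closed set in $\mathbb{R}^k$ with an empty section must move away from the proper faces of a closed, convex, pointed and solid ordering cone for the domination property to be guaranteed. Isolation without any rate is enough exactly when the extreme rays of the dual cone form a discrete set. For every nonpolyhedral semialgebraic cone, and every cone without facets, we construct counterexamples for all rates $\varphi$ with $\liminf\varphi(t)/\sqrt t=0$. The rate $\sqrt t$ is enough for Lorentz and positive semidefinite cones. For Lorentz cones, the parabolic directions of Hadjisavvas and Luc, together with an empty section, characterize the sets whose domination property survives all bounded perturbations. For Lorentz cones of dimension at least three, the threshold for locally efficient points is an integral test.

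*Keywords:* Isolated and parabolic asymptotic directions, efficient points, domination property, error bounds

*Mathematics Subject Classification:* 90C29, 52A20, 49J52

## 1. Introduction

The classical way of finding an efficient point of a closed set $A$, with respect to an ordering cone $C$, is to find a nonempty compact section $A\cap(x+C)$ (see [1], [11]). All sections are compact when no nonzero asymptotic direction of $A$ lies in $C$. Hadjisavvas and Luc [5] introduced second-order asymptotic directions, studied further in [3], and used them to admit such directions. Their Theorem 4.3 yields the domination property when every nonzero asymptotic direction $u\in C$ is isolated and no nonzero canonic second-order direction at $u$ belongs to the tangent cone of $C$ at $u$. Its proof again shows that the sections are compact. The same paper defines parabolic directions, but does not use them in its applications.

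We ask how far this theorem can be improved. Consider the cone
$$C=\{x\in\mathbb{R}^3:\ x_2^2\le 2x_1x_3,\ x_1\geq 0,\ x_3\ge0\}\tag{1}$$
and the curves $\{(-1/t,\,t^\alpha,\,t):t\ge1\}$ with $0<\alpha<1$. They have the same isolated asymptotic ray and the same second-order cone. Yet they have no weakly efficient point when $\alpha<1/2$, and they have the domination property when $\alpha\ge1/2$. What decides is the rate at which the set leaves the ray, and the critical rate is that of the parabolic directions. Our aim is to replace the tangent cone condition of [5] by a necessary condition, the existence of an empty section, and to find the rate of isolation that is then required.

Conditions of order completeness ([4], [11]) cover unbounded sections, but they are stated through monotone nets or chains and give no rate. The recent asymptotic criteria of [7] and [8] concern the Pareto cone and work with bounded sections. We shall see that bounded sections describe the stable form of the domination property only for polyhedral cones. The inequalities on $C$ that govern our rates are facial error bounds of the kind developed for conic feasibility problems in [14], [10] and [9]. The exponents for the particular cones considered below are known from those works. Our construction of increasing sequences is akin to Walsh's construction of almost-geodesics in normed spaces [15].

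The plan is the following. Section 2 relates parabolic directions to rates of isolation and contains three lemmas. In Section 3 we characterize the sufficient rates for each cone and prove the main lower bound, Theorem 3.5. In Section 4 we characterize the sets whose bounded perturbations all have the domination property, for a class of round cones and for polyhedral cones. Section 5 gives the threshold for locally efficient points, and Section 6 an application to Ekeland's principle.

## 2. Isolated and parabolic directions

Throughout, $C\subseteq\mathbb{R}^k$, $k\geq 2$, is a closed, convex and pointed cone with nonempty interior. We write $B(x,r)$ for the closed Euclidean ball and $d(x,S)$ for the distance from $x$ to $S$.

The *section* of a set $A$ at $x\in\mathbb{R}^k$ is $A\cap(x+C)$, and its points are said to dominate $x$. A point $a\in A$ is *efficient* if the section at $a$ is $\{a\}$, and *weakly efficient* if $A\cap(a+\operatorname{int}C)=\emptyset$. The set has the *domination property* if each of its points is dominated by an efficient point. A sequence is *increasing* if $a_{n+1}-a_n\in C$ for all $n$.

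Fix $e\in\operatorname{int}C$ and a vector $h$ with $\langle h,c\rangle\ge\|c\|$ on $C$. If $a$ is weakly efficient, the section at $a+e$ is empty. An empty section is thus necessary for the existence of weakly efficient points (compare [7]). It also implies the first- and second-order necessary conditions of [5, Section 4]. Indeed, if the section at $x$ is empty, then $x$ is efficient in $A\cup\{x\}$, which has the same asymptotic directions as $A$.

Let
$$K=\{y:\ \langle y,e\rangle=1,\ \langle y,c\rangle\ge0\text{ for all }c\in C\},$$
and let $E$ be the set of extreme points of this compact convex base of the dual cone. A vector $x$ lies in $C$ if and only if $\langle y,x\rangle\ge0$ for all $y\in E$. Every affine function on $K$ has the form $z\mapsto\langle z,x\rangle$. For $y\in K$ put
$$F_y=C\cap y^\perp,\qquad d_y(x)=d(x,F_y).$$
The function $d_y$ is sublinear and $d_y(x)\le\|x\|$. For $y,z\in K$ we have $\langle y,\cdot\rangle=0$ and $\langle y-z,\cdot\rangle\le0$ on $F_y$. Consequently
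$$|\langle y,x\rangle|\le\|y\|\,d_y(x),\qquad \langle y-z,x\rangle\le\|y-z\|\,d_y(x).\tag{2}$$
Every proper face of $C$ lies in some $F_y$ with $y\in K$. Writing $y$ as a convex combination of extreme points, we see that $y$ can be taken in $E$. Finally, the *slabs* of $A$ are the sets
$$A(y,r)=\{a\in A:|\langle y,a\rangle|\le r\},\qquad y\in E,\ r>0.$$

**Definition 2.1.** A *rate* is a nondecreasing unbounded function $\varphi:(0,\infty)\to(0,\infty)$ such that $\varphi(t)/t$ is nonincreasing. A set $S$ is *isolated from* a cone $F$ if $d(a,F)\to\infty$ as $\|a\|\to\infty$, $a\in S$. It is *$\varphi$-isolated from* $F$ if there is $\delta>0$ such that $d(a,F)\ge\delta\varphi(\|a\|)$ for all $a\in S$ of sufficiently large norm.

Every rate satisfies $\varphi(\lambda t)\le\lambda\varphi(t)$ for $\lambda\ge1$. An asymptotic direction $u\neq0$ is isolated in the sense of [5] precisely when the set is isolated from the ray $\mathbb{R}_+u$.

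As in [5], $R'(S)$ denotes the asymptotic cone of $S$. The second-order cone $R''(S;u)$ consists of the limits of $a_n/s_n-t_nu$ with $a_n\in S$ and $s_n,t_n\to\infty$. The set $R^2(S;u)$ of *parabolic directions* consists of those limits for which $s_n=t_n$.

**Proposition 2.2.** *For $u\ne0$, a set $S$ is $\sqrt t$-isolated from $\mathbb{R}_+u$ if and only if $0\notin R^2(S;u)$.*

*Proof.* If $0\in R^2(S;u)$, there are points $a_n=t_n^2u+o(t_n)$ in $S$ with $t_n\to\infty$. They satisfy $d(a_n,\mathbb{R}_+u)=o(\sqrt{\|a_n\|})$. Conversely, suppose this estimate holds for points $a_n\in S$ with $\|a_n\|\to\infty$. Write the projection of $a_n$ onto the ray as $t_n^2u$. Then $t_n^2\|u\|/\|a_n\|\to1$, so $a_n/t_n-t_nu\to0$. □

**Lemma 2.3.** *Let $A$ be a closed set with an empty section.*

(i) *If $A$ does not have the domination property, it contains an increasing sequence with $\|a_n\|\to\infty$.*

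(ii) *Every increasing sequence in $A$ lies in a slab of $A$.*

*Proof.* Suppose that no efficient point dominates $a_0\in A$. The section at any $a\in A\cap(a_0+C)$ is unbounded, for otherwise a maximizer of $\langle h,\cdot\rangle$ on it would be an efficient point dominating $a_0$. Assertion (i) follows by induction.

For (ii), let the section at $x$ be empty. Since $a_n-x\notin C$, the compact sets $\{y\in K:\langle y,a_n\rangle\le\langle y,x\rangle\}$ are nonempty. They decrease with $n$, so they have a common point. Write it as a convex combination, with positive coefficients, of points $y_i\in E$. Each sequence $\langle y_i,a_n\rangle$ is nondecreasing, and their combination is bounded above. Hence each is bounded. □

The next lemma is a standard fact of Choquet theory (see [12]). We include its proof.

**Lemma 2.4.** *For $y\in E$ and $M,\varepsilon>0$ there is $p\in C$ such that $\langle y,p\rangle=\varepsilon$ and $\langle z,p\rangle\ge M\|z-y\|$ for all $z\in K$.*

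*Proof.* Let $G$ be the convex hull of the compact set $\{(z,M\|z-y\|):z\in K\}$. Because $y$ is extreme, $(y,0)$ is the only point of $G$ with first component $y$. We can therefore separate $(y,\varepsilon)$ strictly from $G$:
$$\langle\xi,z\rangle+\beta M\|z-y\|<\langle\xi,y\rangle+\beta\varepsilon\qquad(z\in K).$$
Taking $z=y$ gives $\beta>0$, and we normalize to $\beta=1$. The vector $p=(\varepsilon+\langle\xi,y\rangle)e-\xi$ has the required properties. □

**Lemma 2.5.** *Let $y\in E$, and let $c_j\in C$ satisfy $\langle y,c_j\rangle\to0$ and $d_y(c_j)\to\infty$. There are a subsequence $c_{j(n)}$ and a closed set $A=\{a_n:n\ge1\}$, with an empty section and without weakly efficient points, such that*
$$a_n\in c_{j(n)}+C,\qquad \|a_n\|\le2\|c_{j(n)}\|,\qquad d_y(a_n)\ge\tfrac12d_y(c_{j(n)}),\tag{3}$$
*and $\langle z,a_n\rangle\to\infty$ for every $z\in K\setminus\{y\}$.*

*Proof.* Let $p_n$ be given by Lemma 2.4 with $M=n$ and $\varepsilon=2^{-n}$. Starting from $a_0=0$ and $j(0)=0$, put $b_n=a_{n-1}+p_n+2^{-n}e$. Choose $j(n)>j(n-1)$ with
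$$\langle y,c_{j(n)}\rangle\le2^{-n},\qquad d_y(c_{j(n)})\ge2\|b_n\|,$$
and set $a_n=b_n+c_{j(n)}$. Then (3) holds. In particular $\|a_n\|\to\infty$, so $A$ is closed. Since $a_{n+1}-a_n\in\operatorname{int}C$, no point is weakly efficient. Since $\langle y,a_n\rangle<3$, the section at $3e$ is empty. Finally, $\langle z,a_n\rangle\ge\langle z,p_n\rangle\ge n\|z-y\|$. □

## 3. Efficient points

We first identify the cones for which no rate is needed.

**Theorem 3.1.** *The following assertions are equivalent.*

(i) *Every closed set that has an empty section and is isolated from each proper face of $C$ has the domination property.*

(ii) *For each $y\in E$ there is $\kappa>0$ such that $d_y(c)\le\kappa\langle y,c\rangle$ on $C$.*

(iii) *Every point of $E$ is an isolated point of $E$.*

*More precisely, the inequality in (ii) holds for a given $y\in E$ and some $\kappa$ if and only if $y$ is an isolated point of $E$. In that case $F_y$ is a facet, that is, a face of dimension $k-1$.*

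*Proof.* Under (ii), an increasing sequence in a slab $A(y,r)$ satisfies $d_y(a_n)\le d_y(a_0)+2\kappa r$. Thus (i) follows from Lemma 2.3. If (ii) fails at $y$, homogeneity gives $c_j\in C$ with $d_y(c_j)=j$ and $\langle y,c_j\rangle<1/j$. By (2) and (3), the set of Lemma 2.5 is isolated from every $F_z$, $z\in E$. So (i) fails.

Suppose next that the inequality holds at $y$, and let $z\in K$ satisfy $0<\|z-y\|\le1/(2\kappa)$. By (2), $\langle y-z,c\rangle\le\frac12\langle y,c\rangle$ on $C$, which means that $2z-y\in K$. Hence $z$ is not extreme, and $y$ is isolated in $E$.

Conversely, let $y$ be isolated in $E$. Being extreme, it lies outside the compact set $\operatorname{conv}\operatorname{cl}(E\setminus\{y\})$. Separation gives $f\in\mathbb{R}^k$ with $\langle y,f\rangle=0$ and $\langle z,f\rangle\ge1$ on $E\setminus\{y\}$. The map
$$x\mapsto x+\langle y,x\rangle(f-e)$$
is a linear projection onto $y^\perp$. Testing against the points of $E$ shows that it maps $C$ into $F_y$. Hence $d_y(c)\le\|f-e\|\langle y,c\rangle$ on $C$, and $F_y$ has nonempty interior in $y^\perp$. □

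For other cones we impose a rate. It only has to be imposed inside the slabs.

**Definition 3.2.** A set $A$ satisfies condition $(I_\varphi)$ if $A(y,r)$ is $\varphi$-isolated from $F_y$ for all $y\in E$ and $r>0$. A rate $\varphi$ is *sufficient for $C$* if every closed set with an empty section that satisfies $(I_\varphi)$ has the domination property.

In particular, $(I_\varphi)$ holds when $A$ itself is $\varphi$-isolated from every proper face of $C$.

**Theorem 3.3.** *A rate $\varphi$ is sufficient for $C$ if and only if, for every $y\in E$,*
$$c_j\in C,\quad\|c_j\|\to\infty,\quad\langle y,c_j\rangle\to0\qquad\Longrightarrow\qquad\frac{d_y(c_j)}{\varphi(\|c_j\|)}\to0.\tag{4}$$

*Proof.* Suppose that a closed set with an empty section satisfies $(I_\varphi)$ but lacks the domination property. Lemma 2.3 gives an increasing sequence in some slab $A(y,r)$ with $\|a_n\|\to\infty$. The numbers $\langle y,a_n\rangle$ converge, and $d_y(a_n)\ge\delta\varphi(\|a_n\|)$ for some $\delta>0$ and all large $n$.

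For each $j$ choose $n(j)>j$ with $d_y(a_{n(j)})\ge2\|a_j\|$, and put $c_j=a_{n(j)}-a_j\in C$. Then $\langle y,c_j\rangle\to0$ and $\frac12\|a_{n(j)}\|\le\|c_j\|\le2\|a_{n(j)}\|$. For large $j$,
$$d_y(c_j)\ge\tfrac12d_y(a_{n(j)})\ge\tfrac\delta4\varphi(\|c_j\|).$$
Thus (4) fails.

Conversely, if (4) fails at $y$, we may assume that $d_y(c_j)\ge\delta\varphi(\|c_j\|)$ for all $j$. The set of Lemma 2.5 is $\varphi$-isolated from $F_y$ by (3), and its slabs $A(z,r)$ with $z\ne y$ are finite. It satisfies $(I_\varphi)$ and has no efficient point. □

**Corollary 3.4.** *For $0<\alpha<1$, the rate $t^\alpha$ is sufficient for $C$ if and only if for each $y\in E$ there is $\kappa>0$ such that*
$$d_y(c)\le\kappa\,\langle y,c\rangle^{1-\alpha}\|c\|^\alpha\qquad(c\in C).\tag{5}$$

*Proof.* Clearly (5) implies (4). If no $\kappa$ works at $y$, there are unit vectors $w_j\in C$ with $\delta_j:=d_y(w_j)>j\langle y,w_j\rangle^{1-\alpha}$. As $\delta_j\le1$, we get $\langle y,w_j\rangle\to0$, and then $\delta_j\to0$ by compactness. The vectors $c_j=\delta_j^{-1/(1-\alpha)}w_j$ satisfy $d_y(c_j)=\|c_j\|^\alpha\to\infty$ and $\langle y,c_j\rangle^{1-\alpha}<1/j$. This contradicts (4). □

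We now come to the lower bound. It requires no smoothness of the cone, and the counterexample stays away from all proper faces, inside and outside the slabs.

**Theorem 3.5.** *Assume that the isolated points of $E$ are not dense in $E$. This holds if $C$ has no facets, and also if $C$ is semialgebraic and not polyhedral. Then for every rate $\varphi$ with*
$$\liminf_{t\to\infty}\varphi(t)/\sqrt t=0$$
*there is a nonempty closed set that has an empty section, is $\varphi$-isolated from every proper face of $C$, and has no weakly efficient point.*

*Proof.* If $C$ has no facets, then $E$ has no isolated points by Theorem 3.1. If $C$ is semialgebraic and not polyhedral, then $E$ is an infinite semialgebraic set, so only finitely many of its points are isolated. The assumption therefore holds in both cases.

Let $O$ be a nonempty relatively open subset of $E$ containing no isolated point of $E$. Since $E$ is a $G_\delta$ subset of $K$ ([12, Proposition 1.3]), $O$ is a Baire space. For $j\ge1$, let $G_j$ consist of the $y\in O$ for which there are $c\in C$ and $w\in K$ such that

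(a) $\|c\|>j$ and $\langle y,c\rangle<1/j$;

(b) $\langle y-w,c\rangle>\varphi(\|c\|)\,\|y-w\|$;

(c) $\langle z,c\rangle>\varphi(\|c\|)$ for all $z\in K$ with $\|z-y\|\ge1/j$.

For fixed $c$ and $w$ these conditions are open in $y$. Indeed, (c) says that the compact set $\{z\in K:\langle z,c\rangle\le\varphi(\|c\|)\}$ lies in the open ball of radius $1/j$ around $y$. Thus $G_j$ is open in $O$. We shall show that it meets every nonempty open set $U\subseteq O$.

First we find $y_0\in U$ and $b\in\mathbb{R}^k$ with
$$\langle y_0,b\rangle=0,\qquad\langle z,b\rangle\ge\|z-y_0\|^2\quad(z\in K).\tag{6}$$
This is a form of the farthest point argument in Straszewicz's theorem ([13, Theorem 18.6]). Take $\bar y\in U$ and $\rho>0$ with $E\cap B(\bar y,\rho)\subseteq U$. Let $p$ be given by Lemma 2.4 for $\bar y$, with $M=1+\operatorname{diam}K$ and $\varepsilon=\rho$. The strictly concave function
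$$g(z)=\langle z,p\rangle-\|z-\bar y\|^2$$
attains its minimum over $K$ at some $y_0\in E$. Since $\|y_0-\bar y\|\le g(y_0)\le g(\bar y)=\rho$, we have $y_0\in U$. The function $g(z)-g(y_0)+\|z-y_0\|^2$ is affine. Writing it as $\langle z,b\rangle$ on $K$ gives (6). Note that $b\in C\setminus\{0\}$.

Next we tilt the vector $tb$. For $t>1$ and a unit vector $v$, put $\sigma=\sqrt t/j$ and
$$c(v)=tb-\sigma v+\Big(\sigma\langle y_0,v\rangle+\frac1{4j^2}\Big)e.$$
For $z\in K$, (6) gives
$$\langle z,c(v)\rangle=t\langle z,b\rangle-\sigma\langle z-y_0,v\rangle+\frac1{4j^2}\ge\Big(\sqrt t\,\|z-y_0\|-\frac1{2j}\Big)^2.\tag{7}$$
Hence $c(v)\in C$. Moreover $\|c(v)-tb\|=O(\sqrt t)$, uniformly in $v$. By (6) and (7), for all large $t$ each of the vectors $c=tb$ and $c=c(v)$ satisfies
$$j<\|c\|\le2t\|b\|,\qquad\langle z,c\rangle>\sigma\quad\text{for }z\in K,\ \|z-y_0\|\ge\frac1{2j}.\tag{8}$$
The hypothesis on $\varphi$ allows us to fix such a $t$ with $\varphi(2t\|b\|)<\sigma/2$. Then $\varphi(\|c\|)<\sigma/2$ for all these vectors.

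Since $y_0$ is not isolated, there is $y_1\in U$ with
$$0<r:=\|y_1-y_0\|<\frac1{2j},\qquad t\langle y_1,b\rangle<\frac1j.$$
We distinguish two cases.

If $t\langle y_1,b\rangle\ge\sigma r/2$, take $y=y_1$, $w=y_0$ and $c=tb$. Then
$$\langle y,c\rangle<\frac1j,\qquad\langle y-w,c\rangle\ge\frac{\sigma r}2.$$

If $t\langle y_1,b\rangle<\sigma r/2$, take $y=y_0$, $w=y_1$ and $c=c(v)$ with $v=(y_1-y_0)/r$. Then
$$\langle y,c\rangle=\frac1{4j^2},\qquad\langle y-w,c\rangle=\sigma r-t\langle y_1,b\rangle>\frac{\sigma r}2.$$

In both cases (a) and (b) hold. Condition (c) follows from (8), because $\|y-y_0\|<1/(2j)$. Hence $G_j$ meets $U$.

By Baire's theorem there is $y\in\bigcap_jG_j$. Let $c_j$ be the corresponding vectors. By (a), (b) and (2), we have $\langle y,c_j\rangle\to0$ and $d_y(c_j)>\varphi(\|c_j\|)\to\infty$. Let $A$ be the set of Lemma 2.5. Then (3) gives $d_y(a_n)\ge\varphi(\|a_n\|)/4$. For each $z\in E\setminus\{y\}$, (2), (3) and (c) give
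$$\|z\|\,d_z(a_n)\ge\langle z,a_n\rangle\ge\langle z,c_{j(n)}\rangle>\varphi(\|c_{j(n)}\|)\ge\tfrac12\varphi(\|a_n\|)$$
for all large $n$. Thus $A$ is $\varphi$-isolated from every proper face. □

The bound is attained by the Lorentz cones $\{(x,s)\in\mathbb{R}^m\times\mathbb{R}:\|x\|\le s\}$ and by the cones of real positive semidefinite matrices.

**Corollary 3.6.** *Let $C$ be a product of finitely many polyhedral, Lorentz and positive semidefinite cones, and assume that $C$ is not polyhedral. A rate $\varphi$ is sufficient for $C$ if and only if $\liminf_{t\to\infty}\varphi(t)/\sqrt t>0$.*

*Proof.* Necessity follows from Theorem 3.5. For sufficiency, by Corollary 3.4, we have to find for each $y\in E$ a constant $\kappa$ with
$$d_y(c)^2\le\kappa\|c\|\langle y,c\rangle\qquad(c\in C).\tag{9}$$
An extreme ray of the dual of a product is supported in one factor, so we can treat the factors separately. For a polyhedral factor, (9) follows from Theorem 3.1(ii) and $d_y(c)\le\|c\|$; the case of a half-line is trivial.

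For the Lorentz cone take $e=(0,1)$. Then $y=(-v,1)$ with $\|v\|=1$, and $F_y=\mathbb{R}_+(v,1)$. For $c=(x,s)\in C$,
$$d_y(c)^2\le\|x-sv\|^2\le2s(s-\langle v,x\rangle)\le2\|c\|\langle y,c\rangle.$$

For the semidefinite cone use the Frobenius norm and $e=I$. Then $y=vv^T$ with $\|v\|=1$. For $X\in C$, the matrix $(I-y)X(I-y)$ lies in $F_y$. Therefore
$$d_y(X)^2\le2\|Xv\|^2\le2\|X\|\langle v,Xv\rangle.\qquad\square$$

The next two examples show that the threshold can be higher than $\sqrt t$, and that the assumption of Theorem 3.5 cannot be weakened to nondiscreteness of $E$.

**Example 3.7.** Let $C=\{(x,s):\|x\|_p\le s\}$ with $2<p<\infty$ and $k\ge3$. Each $y\in E$ exposes a ray $\mathbb{R}_+(v,1)$ with $\|v\|_p=1$. With $e=(0,1)$, Clarkson's inequality gives, for $c=(x,1)\in C$,
$$\|(x-v)/2\|_p^p\le1-(1-\langle y,c\rangle/2)^p\le\tfrac p2\langle y,c\rangle.$$
Thus (5) holds with $\alpha=1-1/p$. For $y=(-1,0,\dots,0,1)$ and $0<\tau<1$, the point $c=(1-\tau^p,\tau,0,\dots,0,1)\in C$ has $d_y(c)\ge\tau$ and $\langle y,c\rangle=\tau^p$. Hence $t^\alpha$ is sufficient exactly when $\alpha\ge1-1/p$. This corresponds to the error bound exponent $1/p$ of [9].

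**Example 3.8.** Given any rate $\varphi$, choose $T_n\ge1$ with $\varphi(T_n)\ge4^{n+1}$, and numbers $0<\eta_n\le1/T_n$ with $\eta_{n+1}\le\eta_n/4$. Let $K$ be the convex hull of
$$y_0=(0,0,1),\qquad(0,1,1),\qquad(2^{-n},\eta_n,1)\quad(n\ge1).$$
All these points are extreme, and only $y_0$ is not isolated. Let $C=\{c:\langle z,c\rangle\ge0\text{ for all }z\in K\}$ and $e=(0,0,1)$.

Take $c=(c_1,c_2,c_3)\in C$ of large norm with $c_3=\langle y_0,c\rangle\le1$. Choose $n$ so that $4^n\le\varphi(\|c\|)<4^{n+1}$. Then $\|c\|<T_n$, and the inequalities defining $C$ give $c_1\ge-2^{n+1}$ and $c_2\ge-1$. Since $F_{y_0}$ contains $\mathbb{R}_+^2\times\{0\}$,
$$d_{y_0}(c)\le2\sqrt{\varphi(\|c\|)}+2.$$
So (4) holds at $y_0$. It holds at the other points of $E$ by Theorem 3.1. The rate $\varphi$, however slow, is therefore sufficient for this cone, although isolation alone is not.

## 4. Bounded perturbations

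Two sets at finite Hausdorff distance have the same first-order, second-order, canonic, parabolic and isolated directions. A sufficient condition expressed through these directions thus always proves the following stronger property.

**Definition 4.1.** A nonempty closed set $A$ has the *stable domination property* if every closed set at finite Hausdorff distance from $A$ has the domination property.

Having an empty section and satisfying $(I_\varphi)$ are also preserved by such perturbations. To see this, let $A'\subseteq A+B(0,\rho)$. If the section of $A$ at $x$ is empty and $B(\lambda e,\rho)\subseteq C$, then the section of $A'$ at $x+\lambda e$ is empty. Moreover,
$$A'(y,r)\subseteq A(y,r+\rho\|y\|)+B(0,\rho).\tag{10}$$

**Lemma 4.2.** *If $A$ has the stable domination property, there is no sequence $b_n$ with $\|b_n\|\to\infty$, $b_{n+1}-b_n\in\operatorname{int}C$ and $\sup_nd(b_n,A)<\infty$.*

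*Proof.* The set $A$ has an efficient point, hence an empty section at some $x$. Given such a sequence, the set $A\cup\{x+b_n-b_1:n\ge1\}$ is closed, contains $x$, and is at finite Hausdorff distance from $A$. Its section at $x$ consists of the added points, none of which is efficient. □

We call $C$ *round* if for each $y\in E$ the face $F_y$ is a ray $\mathbb{R}_+u_y$, and there is $\kappa>0$ for which (9) holds and
$$u_y+w+\kappa\|w\|^2e\in C\qquad(w\in y^\perp).\tag{11}$$
Lorentz cones are round, since $\|v+x\|\le1+\langle v,x\rangle+\|x\|^2/2$ for every unit vector $v$. By Taylor's formula, so is the cone over any convex body whose boundary is $C^2$ with positive Gauss curvature. For round cones, the condition obtained in Section 3 is necessary as well.

**Theorem 4.3.** *Let $C$ be round. A nonempty closed set $A$ has the stable domination property if and only if it has an empty section and*
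$$0\notin R^2(A(y,r);u_y)\qquad\text{for all }y\in E\text{ and }r>0.$$

*Proof.* Sufficiency follows from Proposition 2.2, Corollary 3.4 and the invariance noted above.

An empty section is clearly necessary. Suppose that $0\in R^2(A(y,r);u_y)$. Then $A(y,r)$ contains points
$$a_n=\tau_nu_y+w_n+\langle y,a_n\rangle e,\qquad w_n\in y^\perp,\quad\tau_n\to\infty,\quad\|w_n\|^2/\tau_n\to0.$$
For fixed $n$, the quotient $\|w_m-w_n\|^2/(\tau_m-\tau_n)$ tends to zero as $m\to\infty$. After passing to a subsequence, we can thus assume that $\tau_{n+1}>\tau_n$ and
$$\kappa\,\frac{\|w_{n+1}-w_n\|^2}{\tau_{n+1}-\tau_n}<2^{-n-1}.$$
Set $b_n=\tau_nu_y+w_n-2^{-n}e$. Applying (11) to $w=(w_{n+1}-w_n)/(\tau_{n+1}-\tau_n)$ gives $b_{n+1}-b_n\in\operatorname{int}C$. Since $\|b_n-a_n\|\le(r+1)\|e\|$, Lemma 4.2 shows that the stable domination property fails. □

For round cones, Theorem 4.3 therefore contains every sufficient condition for the domination property that is invariant under bounded perturbations, including [5, Theorem 4.3].

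For any cone, a nonempty closed set whose sections at all points of $\mathbb{R}^k$ are bounded has the stable domination property, because boundedness of all sections is preserved by bounded perturbations. The converse characterizes polyhedral cones.

**Theorem 4.4.** *The cone $C$ is polyhedral if and only if every set with the stable domination property has all its sections bounded.*

*Proof.* Let $C$ be polyhedral, and let a section of $A$ contain points $a_n$ with $\|a_n\|\to\infty$. The set $E$ is finite, and each sequence $\langle y,a_n\rangle$, $y\in E$, is bounded below. Pass to a subsequence along which each of them converges or tends to $+\infty$. Passing to a further subsequence, we obtain $\langle y,a_{n+1}-a_n\rangle>-2^{-n-1}$ for all $y\in E$ and all $n$. Lemma 4.2, applied to $b_n=a_n-2^{-n}e$, shows that the stable domination property fails.

If $C$ is not polyhedral, then $E$ is infinite, and there are pairwise disjoint balls $B(y_n,\rho_n)$ with $y_n\in E$ and $\rho_n>0$. Let $p_n$ be given by Lemma 2.4 for $y_n$, with $M=n/\rho_n$ and $\varepsilon=1$. For each $z\in K$ we have $\langle z,p_n\rangle\ge n$ for all but at most one $n$. Hence $A=\{0\}\cup\{p_n:n\ge1\}$ is closed, its slabs are finite, and its section at $0$ is unbounded. Its section at $2e$ is empty because $\langle y_n,p_n\rangle=1$. By (10) and Lemma 2.3, $A$ has the stable domination property. □

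**Example 4.5.** The cone (1) is a rotated Lorentz cone. Let $u=(0,0,1)$ and
$$S_\alpha=\{a(t)=(-1/t,\,t^\alpha,\,t):t\ge1\},\qquad0<\alpha<1.$$
Each of these sets has an empty section at $0$, the direction $u$ is isolated, and
$$R'(S_\alpha)=\mathbb{R}_+u,\qquad R''(S_\alpha;u)=\{0\}\times\mathbb{R}_+\times\mathbb{R}.$$
The canonic direction $(0,1,0)$ is tangent to $C$ at $u$, so [5, Theorem 4.3] does not apply.

If $\alpha\ge1/2$, then $S_\alpha$ is $\sqrt t$-isolated from every ray and has the stable domination property. For $\alpha=1/2$ this is so although the section at $a(1)$ is unbounded. If $\alpha<1/2$, then for fixed $s$ and large $t$,
$$(t^\alpha-s^\alpha)^2<2(1/s-1/t)(t-s).$$
Thus $a(t)\in a(s)+\operatorname{int}C$, and there is no weakly efficient point.

**Example 4.6.** The existence of an empty section cannot be read off from the directions of [5]. For the same cone, let $A_\lambda=\{(\lambda t^2,t^3,t^4):t\ge1\}$ with $\lambda>0$. These sets have the same first- and second-order cones as $S_\alpha$, the direction $u$ is isolated, and there are no parabolic directions at nonzero vectors.

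The set $A_{1/2}$ lies in the boundary of $C$, so its section at $e$ is empty. By Theorem 4.3 it has the stable domination property. The set $A_1$ has no weakly efficient point, because $(t^3-s^3)^2<2(t^2-s^2)(t^4-s^4)$ for fixed $s$ and large $t$.

## 5. Locally efficient points

A point $a\in A$ is *locally efficient* if it is efficient in $A\cap B(a,\rho)$ for some $\rho>0$. The counterexamples of Section 3 advance by long jumps. A set without locally efficient points must also advance by short steps, and this lowers the threshold.

**Theorem 5.1.** *Let $\varphi$ be a rate and put $J=\int_1^\infty(\varphi(t)/t)^2\,dt$.*

(i) *Assume that $J=\infty$ and that (9) holds for each $y\in E$ with some $\kappa$. If a closed set $A$ has an empty section and satisfies $(I_\varphi)$, then each of its points is dominated by a locally efficient point.*

(ii) *Assume that $J<\infty$, that $C$ is round and that $k\ge3$. Then there is a nonempty closed connected set that has an empty section, is $\varphi$-isolated from every proper face of $C$, and has no locally efficient point.*

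*Proof.* To prove (i), suppose that no locally efficient point dominates $a_0\in A$. Let $a_{n+1}$ maximize $\langle h,\cdot\rangle$ on $A\cap(a_n+C)\cap B(a_n,1)$. The numbers $t_n=\langle h,a_n-a_0\rangle$ increase strictly.

We claim that $t_n\to\infty$. Otherwise $\sum\|a_{n+1}-a_n\|<\infty$, and $a_n$ converges to a point $a\in A$ that dominates all the $a_n$. Since $a$ is not locally efficient, there is $a'\ne a$ in $A\cap(a+C)\cap B(a,1/2)$. For large $n$ this point is admissible in the definition of $a_{n+1}$. But $\langle h,a'\rangle>\langle h,a\rangle\ge\langle h,a_{n+1}\rangle$, a contradiction.

By Lemma 2.3, the sequence lies in a slab $A(y,r)$. Let $\gamma$ be the piecewise affine curve with $\gamma(t_n)=a_n$. Away from the points $t_n$ we have $\gamma'\in C$ and $\|\gamma'\|\le\langle h,\gamma'\rangle=1$. Put
$$g(t)=d_y(\gamma'(t)),\qquad G(t)=\int_0^tg(s)\,ds.$$
Hardy's inequality ([6, Theorem 327]) and (9) give
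$$\int_0^\infty\Big(\frac{G(t)}t\Big)^2dt\le4\int_0^\infty g(t)^2dt\le4\kappa\int_0^\infty\langle y,\gamma'(t)\rangle\,dt\le8\kappa r.$$
By sublinearity, $d_y(a_n)\le d_y(a_0)+G(t_n)$. For large $n$ and $t\in[t_n,t_{n+1}]$, we have $t\le t_n+\|h\|\le2\|h\|\|a_n\|$. Hence $(I_\varphi)$ gives, with a constant $L$ independent of $n$,
$$\varphi(t)\le2\|h\|\varphi(\|a_n\|)\le L\,d_y(a_n)\le L\big(d_y(a_0)+G(t)\big).$$
It follows that $J<\infty$, contrary to the assumption.

To prove (ii), fix $y\in E$ and a unit vector $v\in y^\perp$ orthogonal to $u=u_y$. With $g(s)=\varphi(s)/s$, define
$$\gamma(t)=\int_1^t\big(u+g(s)v+2\kappa g(s)^2e\big)\,ds,\qquad A=\{\gamma(t):t\ge1\}.$$
By (11), $\gamma'\in\operatorname{int}C$, so no point of $A$ is locally efficient. Since $\langle y,\gamma(t)\rangle\le2\kappa J$, the set has an empty section.

The function $g$ is nonincreasing and square integrable, so it tends to zero and $\gamma(t)/t\to u$. Therefore $A$ is closed, and its distance from any proper face other than $\mathbb{R}_+u$ grows linearly. Finally,
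$$d(\gamma(t),\mathbb{R}_+u)\ge\int_1^tg(s)\,ds-2\kappa J\|e\|\ge\frac{t-1}t\varphi(t)-2\kappa J\|e\|,$$
while $\varphi(\|\gamma(t)\|)=O(\varphi(t))$. Thus $A$ is $\varphi$-isolated from every proper face. □

**Example 5.2.** Take a Lorentz cone with $k\ge3$ and $\varphi(t)=\sqrt{t/\log(2+t)}$. By Theorem 5.1, every nonempty closed set with an empty section that satisfies $(I_\varphi)$ has a locally efficient point. By Theorem 3.5, such a set may have no weakly efficient point.

## 6. Ekeland's principle

Ekeland's principle [2] applies to functions that are bounded below. Parabolic directions characterize the domains on which its conclusion with slope one holds for all functions bounded below by $-\|x\|$ plus a constant.

**Theorem 6.1.** *For a nonempty closed set $X\subseteq\mathbb{R}^m$, the following assertions are equivalent.*

(i) *$0\notin R^2(X;v)$ for every unit vector $v$.*

(ii) *For every lower semicontinuous $f:X\to\mathbb{R}$ with $f+\|\cdot\|$ bounded below, and every $x_0\in X$, there is $\bar x\in X$ such that*
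$$f(\bar x)+\|\bar x-x_0\|\le f(x_0),\qquad f(x)+\|x-\bar x\|>f(\bar x)\quad(x\in X\setminus\{\bar x\}).$$

*Proof.* Assume (i), and let $f+\|\cdot\|\ge-\beta$. Order the closed set $A=\{(x,s):x\in X,\ s\le-f(x)\}$ by the Lorentz cone. Its section at $(0,\beta+1)$ is empty. If $0\in R^2(A;(v,1))$ for a unit vector $v$, then $0\in R^2(X;v)$, which is excluded. By Theorem 4.3, an efficient point dominates $(x_0,-f(x_0))$. It has the form $(\bar x,-f(\bar x))$. The two required inequalities express its domination and its efficiency.

If (i) fails, then $X$ contains points $x_n=\tau_nv+w_n$ with $w_n\perp v$, $0<\tau_n\to\infty$ and $\|w_n\|^2/\tau_n\to0$. As in the proof of Theorem 4.3, we pass to a subsequence with $\tau_{n+1}>\tau_n$ and
$$\|x_{n+1}-x_n\|\le\tau_{n+1}-\tau_n+\frac{\|w_{n+1}-w_n\|^2}{2(\tau_{n+1}-\tau_n)}\le\tau_{n+1}-\tau_n+2^{-n-1}.$$
Put $f(x_n)=2^{-n}-\tau_n$ for $n\geq 1$, and $f=1$ elsewhere on $X$. This function is lower semicontinuous, and $f+\|\cdot\|\ge0$. With $x_0=x_1$, the first inequality in (ii) forces $\bar x=x_n$ for some $n$. The second then fails at $x=x_{n+1}$. □

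For instance, assertion (ii) holds on the parabola $\{(t,t^2):t\in\mathbb{R}\}$. It fails on $\{(t,|t|^q):t\in\mathbb{R}\}$ for every $q>2$.
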